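\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous 2nd Price Item Auctions with No Over- or Underbidding on Average:\\ A Tight $2/3$ Bound for Independent Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Shabtai showed that Bayes Nash equilibria of simultaneous 2nd price auctions (S2PA) that satisfy no-overbidding and set no-underbidding obtain $2/3$ of the optimal welfare when valuations are independent and XOS. For subadditive and general monotone valuations their Bayesian bound is $1/2$. In their model, where deviations are unrestricted, we prove the tight bound of $2/3$ for \emph{all} independent monotone valuations. For independent $\alpha$-submodular valuations under no-overbidding and item no-underbidding, we improve their bound of $2\alpha/(2+\alpha)$ to the tight $(1+\alpha)/(2+\alpha)$.

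Both results need the bidding conditions only \emph{on average}, in a form that a bidder can verify without knowing the optimal allocation. This rests on a new inequality for second price revenue under resampling. As an application, we obtain a tight $2/3$ bound for equilibria in undominated bids, with neither condition assumed, in independent submodular markets where two bidders share at most one item of interest and competition is slightly noisy. Finally, we show that independence cannot be dropped: for correlated $\alpha$-submodular valuations under no-overbidding and item no-underbidding, the exact bound is $\alpha/(1+\alpha)$.
\end{abstract}

\section{Introduction}

One of the simplest ways to sell $m$ items to $n$ bidders is to run a separate second price auction for each item, all at once. A bidder in such an auction (S2PA) has a value $v_i(S)$ for every set $S$ of items, but submits only one number per item. The resulting loss is measured by the \emph{price of anarchy} (PoA), the worst ratio of equilibrium welfare to optimal welfare, and by its Bayesian version (BPoA); see the survey \cite{RST17}.

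\paragraph{PoA and BPoA of S2PA: Background.}
Positive results for S2PA usually assume \emph{no overbidding} (NOB): a bidder's winning bids sum to at most the value of the set she wins. Under conditions of this kind, the BPoA is $1/2$ for independent XOS valuations \cite{CKS16} and at least $1/4$ for independent subadditive valuations \cite{FFGL13}. Pure equilibria obtain $1/2$ for subadditive \cite{BR11} and even monotone \cite{FKL12} valuations. With correlated valuations no constant is possible \cite{BR11}.

Feldman and Shabtai \cite{FS23} added a condition in the other direction. \emph{Item no underbidding} (iNUB) asks a bidder to bid at least her marginal value on every item of her optimal bundle that she loses. \emph{Set no underbidding} (sNUB) asks the same for these items taken together. They proved that sNUB guarantees $1/2$ for monotone valuations under any prior. For independent valuations, adding NOB gives $2/3$ for XOS valuations, and for submodular valuations iNUB can replace sNUB. Their proofs combine a revenue guarantee with smoothness. Later work on two-price equilibria \cite{FSW22} relates welfare to the gap between high and low item prices under full information. We know of no improvement to the Bayesian bounds of \cite{FS23}.

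\subsection{No Underbidding on Average}

NOB, iNUB and sNUB must hold in every realization, although a bidder places her bids before she knows what she will win. This excludes some very simple equilibria.

\begin{example}\label{ex:intro}
A unit-demand bidder has value $1$ for each of two items. On each item she faces one truthful bidder who wants only that item. The values of these two rivals are independent and uniform on $[0,2]$. Bidding $(x,y)\in[0,2]^2$ gives her expected utility $(x+y)/2-(x^2+xy+y^2)/4$, so her unique best response is $x=y=2/3$.

If she wins both items, she violates NOB. If both rival values lie in $(2/3,1)$, she wins nothing while the optimum gives her an item, so she violates iNUB and sNUB. The in-expectation version of sNUB from the appendix of \cite{FS23} fails too: whenever she loses her optimal item she loses both, and her marginal value is then $1>2/3$.
\end{example}

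Yet this bidder neither overbids nor underbids on average. Given that she loses a particular item, its expected marginal value is exactly her bid of $2/3$. Her expected winning bids sum to $4/9$, and her expected value is $5/9$.

\medskip
\noindent\textbf{Main Question.} \emph{How much of the $2/3$ guarantee survives beyond XOS valuations, beyond realization-by-realization conditions, and beyond independent priors?}

\subsection{Our Contribution}

We use the equilibrium notion of \cite{FS23}: the bidding conditions are properties of the equilibrium, and a deviating bidder may submit any bid. We define \emph{no underbidding on average} (aNUB, Definition~\ref{def:anub}). For independent valuations it follows from sNUB. It also follows from an interim condition that refers only to a bidder's own valuation, bids and winnings, and that holds in Example~\ref{ex:intro}. \emph{NOB on average} means that the expected sum of all winning bids is at most the expected welfare.

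\medskip
\noindent\textbf{Theorem [monotone valuations].} For independent monotone valuations, every mixed Bayes Nash equilibrium that satisfies aNUB and NOB on average obtains at least $2/3$ of the optimal welfare. This is tight (Theorem~\ref{thm:main}, Proposition~\ref{prop:tight}).
\medskip

In particular, the bounds of $1/2$ under NOB and sNUB for independent subadditive and monotone valuations, listed as tight in \cite[Table~2]{FS23}, are not tight under the definitions of that paper. Table~\ref{tab} compares the bounds.

\medskip
\noindent\textbf{Theorem [$\alpha$-submodular valuations].} Under NOB and iNUB, the BPoA for $\alpha$-submodular valuations is exactly $\frac{1+\alpha}{2+\alpha}$ for independent priors, and exactly $\frac{\alpha}{1+\alpha}$ for correlated priors. The first guarantee also holds under NOB on average and interim iNUB (Corollary~\ref{cor:alpha}, Proposition~\ref{prop:tight}, Theorem~\ref{thm:corr}).
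\medskip

Thus the guarantee for independent priors stays above $1/2$ for every $\alpha$, whereas the earlier one vanishes as $\alpha\to0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|c|c|}
\hline
Valuations & Conditions & Prior & Lower bound of \cite{FS23} & Exact value\\
\hline
subadditive & NOB + sNUB & independent & $1/2$ & $2/3$\\
monotone & NOB + sNUB & independent & $1/2$ & $2/3$\\
$\alpha$-submodular & NOB + iNUB & independent & $\frac{2\alpha}{2+\alpha}$ & $\frac{1+\alpha}{2+\alpha}$\\
\hline
submodular to monotone & NOB + sNUB & correlated & $1/2$ & $1/2$\\
$\alpha$-submodular & NOB + iNUB & correlated & $\frac{\alpha}{1+\alpha}$ & $\frac{\alpha}{1+\alpha}$\\
\hline
\end{tabular}
\caption{The BPoA of S2PA with unrestricted deviations. In the first three rows the guarantee is new. In the last two rows the matching construction is new.}
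\label{tab}
\end{table}

\paragraph{Sparse markets.}
In one class of markets the averaged conditions follow from equilibrium. A market is \emph{sparse} if any two bidders share at most one item of interest. It is \emph{noisy} if every item has a single-item bidder whose value has full support, and every other bidder is absent with positive probability. The noise may be arbitrarily rare.

\medskip
\noindent\textbf{Theorem [undominated bids].} In a noisy sparse market with independent submodular valuations, every mixed Bayes Nash equilibrium in undominated bids obtains at least $2/3$ of the optimal welfare. This is tight (Theorem~\ref{thm:sparse}, Proposition~\ref{prop:sparsetight}).
\medskip

In general markets with independent submodular valuations, we also consider bidders who bid at least their \emph{unconditional} expected marginal values. Together with NOB on average this guarantees $2-\sqrt2\approx0.586$ (Theorem~\ref{thm:mean}). We do not know whether this constant is tight. All our guarantees concern the equilibria that meet the stated conditions; we do not claim that one exists for every prior.

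\paragraph{Restricted deviations.}
Some papers, such as \cite{FFGL13}, study a different game in which overbids are unavailable even as deviations. For XOS valuations our main theorem holds there too. For monotone valuations it can fail (Example~\ref{ex:restricted}). For independent subadditive valuations in the weakly no-overbidding game of \cite{FFGL13}, we show that aNUB guarantees $4/7$, which still improves on $1/2$ (Theorem~\ref{thm:restricted}).

\subsection{Our Techniques}

As in \cite{FS23}, we bound utility and revenue separately and add the bounds.

\paragraph{Utility.}
A bidder can buy any set at its expected price by bidding very high on it. This is the deviation behind the result of Fu, Kleinberg and Lavi \cite{FKL12} for pure equilibria. We observe that it works equally well against random prices. This short step removes the restriction on the valuations.

\paragraph{Revenue under resampling.}
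The averaged conditions need a new tool. The revenue guarantee of \cite{FS23} charges each item to the losing bid of its optimal owner. But whether a bidder is the optimal owner is correlated with whether she loses, so an interim condition does not directly control this bid. We remove the correlation by letting her play against resampled opponents. She may then lose with a bid that actually won, and such a bid can exceed the actual price. We prove that the largest bid that loses to resampled opponents is nevertheless stochastically dominated by the second highest bid. The proof fixes two samples per bidder and randomizes their roles, a device used by Rubinstein, Wang and Weinberg \cite{RWW20} for prophet inequalities.

\section{Preliminaries}

\subsection{Auctions}

There are $n\ge2$ bidders and $m$ items. Valuations $v_i:2^{[m]}\to\mathbb{R}_{\ge0}$ are monotone, with $v_i(\emptyset)=0$. We write $v(T\mid S)=v(S\cup T)-v(S)$, and $x(T)=\sum_{j\in T}x_j$ for a vector $x$. Bidder $i$ submits $b_i\in\mathbb{R}_{\ge0}^m$. Each item goes to a highest bidder, with ties broken by a fixed priority order that may depend on the item. Let
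\[
p_{ij}=\max_{k\ne i}b_{kj},\qquad h_j=\max_k b_{kj}.
\]
Bidder $i$ wins a set $S_i=S_i(\bb)$ and has utility $v_i(S_i)-p_i(S_i)$.

The profile $\vv$ is drawn from a known prior. Each bidder chooses her bid using her own valuation and private randomness. The strategies form a \emph{mixed Bayes Nash equilibrium} (MBNE) if no bidder, given her valuation, can raise her expected utility by switching to any bid in $\mathbb{R}_{\ge0}^m$. For a fixed $\vv$, a distribution over bid profiles is a \emph{coarse correlated equilibrium} (CCE) if no bidder gains in expectation by switching to a fixed bid.

We denote by $\OPT$, $\SW$, $U$, $R$ and $H$ the \emph{expected} optimal welfare, welfare, total utility, revenue and sum of winning bids. All are assumed finite. Thus $\SW=U+R$ and $H=\sum_j\E[h_j]$. We use $O=(O_1,\dots,O_n)$ for a welfare-maximizing allocation for $\vv$.

\subsection{Valuation Classes}

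A valuation $v$ is \emph{$\alpha$-submodular} ($\alpha$-SM), for $0<\alpha\le1$, if $v(j\mid S)\ge\alpha\, v(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$. The case $\alpha=1$ is \emph{submodularity}. The class is closed under sums. Adding the items of $T$ one at a time gives \cite[Lemma~2.2]{FS23}
\begin{equation}\label{eq:alpha}
\sum_{j\in T}v(j\mid S)\ \ge\ \alpha\, v(T\mid S)\qquad\text{for all }S,T.
\end{equation}
A valuation is \emph{unit-demand} if $v(S)=\max_{j\in S}v(\{j\})$, \emph{XOS} if it is a maximum of nonnegative additive valuations, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

\subsection{Bidding Conditions}

\begin{definition}[\cite{FS23}]
Given $\vv$, a bid profile satisfies
\begin{itemize}
\item \emph{NOB} if $b_i(S_i)\le v_i(S_i)$ for all $i$, and \emph{strong NOB} if $b_i(T)\le v_i(T)$ for all $i$ and $T$;
\item \emph{iNUB} if, for some optimal $O$, we have $b_{ij}\ge v_i(j\mid S_i)$ for all $i$ and $j\in O_i\setminus S_i$;
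\item \emph{sNUB} if, for some optimal $O$, we have $b_i(O_i\setminus S_i)\ge v_i(O_i\mid S_i)$ for all $i$.
\end{itemize}
A strategy profile satisfies one of these conditions if its bids do so almost surely.
\end{definition}

A strategy profile satisfies \emph{NOB on average} if $H\le\SW$. Clearly NOB implies this.

\section{Revenue Guarantees under Resampling}

In this section valuations are independent. We begin with a single item.

\begin{lemma}\label{lem:resample}
Let $(X_1,X_1'),\dots,(X_n,X_n')$ be independent pairs of nonnegative random variables, where $(X_i,X_i')$ has the same law as $(X_i',X_i)$. Fix a priority order for ties. Let
\[
Z=\max\{X_i:\ \text{bidder $i$ loses when she bids $X_i$ and every $k\ne i$ bids $X_k'$}\},
\]
with $\max\emptyset=0$. Let $X_{(2)}$ be the second highest of $X_1,\dots,X_n$. Then $\Pr[Z>t]\le\Pr[X_{(2)}>t]$ for all $t\ge0$. In particular, $\E[Z]\le\E[X_{(2)}]$.
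\end{lemma}

\begin{proof}
Swapping each pair according to an independent fair coin does not change the joint law. So we may fix the $2n$ numbers and consider the $2^n$ equally likely \emph{assignments}, each of which places one number of every bidder in $X$ and the other in $X'$. Call an assignment \emph{good} if $Z\le t$, and \emph{cheap} if $X_{(2)}\le t$. We show that there are at least as many good assignments as cheap ones.

Rank the $2n$ numbers strictly: by value, then by the priority of the owner, then arbitrarily. Call a number \emph{large} if it exceeds $t$. An assignment is good exactly when no large number in $X$ is outranked by a large number in $X'$ that has a different owner. Bidders with no large number affect neither property, so we ignore them.

Let $d$ be the number of bidders with two large numbers. Let $C$ be the set of the remaining large numbers, and let $C_\ell$ be its $\ell$ highest elements. An assignment consists of the set $A\subseteq C$ placed in $X$ and a choice for each of the $d$ bidders. It is cheap exactly when $|A|+d\le1$.

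\begin{itemize}
\item If $d\ge2$, no assignment is cheap.
\item If $d=0$, there are $|C|+1$ cheap assignments. The $|C|+1$ assignments $A=C_0,\dots,C_{|C|}$ are good.
\item If $d=1$, there are two cheap assignments. Let $y^+$ and $y^-$ be the higher and the lower number of the bidder with two large numbers. Let $\ell^+\le\ell^-$ count the elements of $C$ ranked above $y^+$ and above $y^-$, respectively. For each $\ell$ with $\ell^+\le\ell\le\ell^-$, placing $C_\ell\cup\{y^+\}$ in $X$ is good, since these are the $\ell+1$ highest numbers. If $\ell^+<\ell^-$, this gives at least two good assignments. If $\ell^+=\ell^-$, then $y^+$ and $y^-$ are adjacent in the ranking, and placing $C_{\ell^+}\cup\{y^-\}$ in $X$ is a second good assignment. Indeed, the only case of a number in $X'$ outranking a large number in $X$ is then $y^+$ over $y^-$, and these have the same owner.
\end{itemize}
Integrating over $t$ gives the statement about expectations.
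\end{proof}

\begin{definition}[Replay]
A \emph{replay} of a strategy profile is a random bid profile $\bb'$, defined jointly with $(\vv,\bb)$, such that the triples $(v_i,b_i,b_i')$ are independent across bidders and $(b_i,b_i')$ has the same law as $(b_i',b_i)$. We write $S_i'=S_i(b_i,\bb'_{-i})$.
\end{definition}

The two main examples are the \emph{trivial} replay $\bb'=\bb$, and the \emph{fresh} replay, in which $\bb'$ is a copy of $\bb$ independent of $(\vv,\bb)$. In any replay, $\bb'_{-i}$ has the law of $\bb_{-i}$, and each of them is independent of $(v_i,b_i)$. Hence
\begin{equation}\label{eq:law}
(v_i,b_i,S_i')\ \text{ has the same law as }\ (v_i,b_i,S_i).
\end{equation}

\begin{theorem}\label{thm:revenue}
For every replay and every random allocation $(T_1,\dots,T_n)$, which may depend on $(\vv,\bb,\bb')$,
\[
R\ \ge\ \E\Big[\sum_i b_i(T_i\setminus S_i')\Big].
\]
\end{theorem}

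\begin{proof}
Fix an item $j$ and apply Lemma~\ref{lem:resample} to the pairs $(b_{ij},b'_{ij})$. The item lies in at most one $T_i$, so it contributes at most $Z$ to the sum. Its price is $X_{(2)}$. Take expectations and sum over items.
\end{proof}

For the trivial replay the inequality holds in every realization and needs no independence. That case is \cite[Lemma~2.1]{FS23}.

\section{S2PA with No-Underbidding on Average}

\begin{definition}[No underbidding on average]\label{def:anub}
Let valuations be independent and let $0<\gamma\le1$. A strategy profile satisfies \emph{$\gamma$-aNUB} if, for some replay and some random optimal allocation $O$,
\begin{equation}\label{eq:anub}
\E\Big[\sum_i b_i(O_i\setminus S_i')\Big]\ \ge\ \gamma\,\E\Big[\sum_i v_i(O_i\mid S_i')\Big].
\end{equation}
We write aNUB for $1$-aNUB.
\end{definition}

This definition covers the conditions of \cite{FS23}, and also the following ones, which mention neither a replay nor an optimal allocation.

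\begin{definition}[Interim no underbidding]
A strategy profile satisfies \emph{interim sNUB} if, for every bidder $i$ and every fixed set $T$, almost surely
\begin{equation}\label{eq:interim}
\E\big[\,b_i(T\setminus S_i)\ \big|\ v_i\big]\ \ge\ \E\big[\,v_i(T\mid S_i)\ \big|\ v_i\big].
\end{equation}
It satisfies \emph{interim iNUB} if \eqref{eq:interim} holds for all singletons $T$.
\end{definition}

Interim iNUB says that, averaged over the occasions on which a bidder loses an item, her bid on it is at least its marginal value.

\begin{lemma}\label{lem:implies}
Let valuations be independent. Each of sNUB and interim sNUB implies aNUB. For $\alpha$-SM valuations, each of iNUB and interim iNUB implies $\alpha$-aNUB.
\end{lemma}

\begin{proof}
For sNUB, use the trivial replay and the allocation $O$ given by the condition. For iNUB do the same, sum over $j\in O_i\setminus S_i$, and apply \eqref{eq:alpha}.

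For the interim conditions, use the fresh replay and let $O$ be a function of $\vv$. Condition on $\vv$. Then $O_i$ is fixed, and $(b_i,S_i')$ has the law that $(b_i,S_i)$ has given only $v_i$. Under interim sNUB, apply \eqref{eq:interim} with $T=O_i$. Under interim iNUB, sum \eqref{eq:interim} over the items of $O_i$ and apply \eqref{eq:alpha}. Summing over $i$ and averaging over $\vv$ gives \eqref{eq:anub}.
\end{proof}

We next bound the utilities.

\begin{lemma}\label{lem:utility}
For monotone valuations, $U\ge\max\{0,\OPT-H\}$ in every MBNE with an independent prior, and in every CCE.
\end{lemma}

\begin{proof}
Let $u_i(v_i)$ be the expected equilibrium utility of bidder $i$ with valuation $v_i$. Fix a set $T$, and let her bid $K$ on each item of $T$ and $0$ elsewhere. She pays at most $p_i(T)$, and she wins all of $T$ if $\max_jp_{ij}<K$. In both settings the law of $p_i$ does not depend on $v_i$. Therefore
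\[
u_i(v_i)\ \ge\ v_i(T)\,\Pr\big[\max_jp_{ij}<K\big]-\sum_{j\in T}\E[p_{ij}].
\]
Letting $K\to\infty$ and using $p_{ij}\le h_j$ gives
\begin{equation}\label{eq:buy}
u_i(v_i)\ \ge\ v_i(T)-\sum_{j\in T}\E[h_j]\qquad\text{for every }T.
\end{equation}
Taking $T=\emptyset$ gives $U\ge0$. Now take $T=O_i$ in each realization and sum over $i$. The sets $O_i$ are disjoint, so $\sum_iu_i(v_i)\ge\sum_iv_i(O_i)-H$. Take expectations.
\end{proof}

The main theorem also allows overbidding by a factor $\beta$.

\begin{theorem}\label{thm:main}
Consider an S2PA with independent monotone valuations, and let $\beta\ge1$. Every MBNE that satisfies $\gamma$-aNUB and $H\le\beta\cdot\SW$ has
\[
\SW\ \ge\ \max\Big\{\frac{1+\gamma}{1+\beta+\gamma},\ \frac{\gamma}{1+\gamma}\Big\}\cdot\OPT .
\]
In particular, aNUB and NOB on average give $\SW\ge\frac23\OPT$. The same bounds hold for a CCE, with \eqref{eq:anub} required for $S_i'=S_i$.
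\end{theorem}

\begin{proof}
By Theorem~\ref{thm:revenue}, inequality \eqref{eq:anub}, monotonicity and \eqref{eq:law},
\begin{equation}\label{eq:rev}
R\ \ge\ \gamma\,\E\Big[\sum_iv_i(O_i\mid S_i')\Big]\ \ge\ \gamma\,\E\Big[\sum_i\big(v_i(O_i)-v_i(S_i')\big)\Big]\ =\ \gamma(\OPT-\SW).
\end{equation}
With $S_i'=S_i$ this chain needs no independence, so it also holds for a CCE. By Lemma~\ref{lem:utility},
\[
\SW=U+R\ \ge\ \max\{0,\OPT-\beta\cdot\SW\}+\gamma(\OPT-\SW).
\]
The two terms of the maximum give the two bounds.
\end{proof}

\section{S2PA with Submodular Valuations}

\subsection{$\alpha$-SM Valuations: Independent Priors}

Lemma~\ref{lem:implies} and Theorem~\ref{thm:main} give the following.

\begin{corollary}\label{cor:alpha}
For independent $\alpha$-SM valuations, every MBNE that satisfies NOB on average, and either iNUB or interim iNUB, has $\SW\ge\frac{1+\alpha}{2+\alpha}\OPT$.
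\end{corollary}

Our two constructions use the function
\[
g(0)=0,\qquad g(t)=t-1+\alpha\quad(t=1,2,\dots).
\]
Its increments lie in $[\alpha,1]$. Hence $\alpha t\le g(t)\le t$, and $T\mapsto g(|T\cap Q|)$ is $\alpha$-SM for every set $Q$.

\begin{proposition}\label{prop:tight}
For all $\alpha\in(0,1]$ and $\beta\ge1$, the bound of Theorem~\ref{thm:main} with $\gamma=\alpha$ cannot be improved, even for pure full-information equilibria with two $\alpha$-SM bidders that satisfy iNUB and interim iNUB. For $\beta=1$ these equilibria also satisfy strong NOB.
\end{proposition}

\begin{proof}
Let $c=\max\{\alpha,(1+\alpha)/\beta\}$. Split $2r$ items into blocks $Y_1,Y_2$ of size $r$, and let
\[
v_i(T)=c\cdot\min\{r,|T|\}+g(|T\cap Y_{3-i}|).
\]
Bidder $i$ bids $\beta c\ge1+\alpha$ on each item of $Y_i$, and $\alpha$ on each other item. She wins $Y_i$ and has utility $(c-\alpha)r$. A deviation that wins $s$ items of $Y_i$ and $t$ other items gives at most
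\[
c\min\{r,s+t\}+t-\alpha s-\beta ct\ \le\ c\min\{r,s+t\}-\alpha(s+t)\ \le\ (c-\alpha)r.
\]
So this is an equilibrium. Every lost item has marginal value $g(1)=\alpha$, equal to the bid, and $H=\beta\cdot\SW$. For $\beta=1$, strong NOB follows from $g(t)\ge\alpha t$.

The welfare is $2cr$, and exchanging the blocks gives $2(cr+r-1+\alpha)$. As $r\to\infty$ the ratio of the two tends to $c/(c+1)$, which is the bound of the theorem.
\end{proof}

For $\alpha=\beta=r=1$ this is the unit-demand instance of \cite[Example~1.2]{FS23}. It satisfies NOB and sNUB and has ratio exactly $2/3$.

\subsection{$\alpha$-SM Valuations: Correlated Priors}

Under any prior, equilibria satisfying iNUB obtain $\frac{\alpha}{1+\alpha}$ of the optimum for $\alpha$-SM valuations, and those satisfying sNUB obtain $1/2$ for monotone valuations \cite[Corollaries~5.1 and~4.1]{FS23}. The example given there for the tightness of $1/2$ relies on overbidding. We show that even strong NOB does not improve these bounds. Following an idea of Bhawalkar and Roughgarden \cite{BR11}, we use correlation to hide the items a bidder should buy among decoys. Here the bidder must also bid her marginal value on all of them. An occasional discount on the decoys is what deters her from bidding more.

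\begin{theorem}\label{thm:corr}
For every $\alpha\in(0,1]$ there are correlated priors over $\alpha$-SM valuations, with pure Bayes Nash equilibria satisfying strong NOB and iNUB, for which $\SW/\OPT$ is arbitrarily close to $\frac{\alpha}{1+\alpha}$. For $\alpha=1$ these equilibria also satisfy sNUB.
\end{theorem}

\begin{proof}
Fix $\eps>0$ and integers $r\ge1$, $N\ge2$. Put $c=\alpha+2\eps$ and $\eta=2\eps/c$, and fix an integer $k\ge r/(\eps\eta)$.

\emph{The prior.} The items form $N+k$ blocks of size $r$. Name the blocks $Y_1,\dots,Y_N,D_1,\dots,D_k$ uniformly at random; the $D_\ell$ are the decoys. For $i\in[N]$, with indices modulo $N$, let $\mathcal X_i=\{Y_{i+1},D_1,\dots,D_k\}$ and let $X_i$ be the union of these blocks. Bidder $i$ has the $\alpha$-SM valuation
\[
v_i(T)=c\cdot\min\{r,|T\cap(Y_i\cup X_i)|\}+\sum_{Q\in\mathcal X_i}g(|T\cap Q|).
\]
An additional bidder $0$ is additive. She has value $c+1$ for each decoy item and $0$ for all other items, with one exception. With probability $\eta$, independently of the naming, there is a \emph{sale}: one uniformly random item of each decoy block is \emph{discounted}, and her value for it is $\alpha+\eps$.

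The valuation $v_i$ determines, and is determined by, the block $Y_i$ and the unordered family $\mathcal X_i$. So given $v_i$, the block $Y_{i+1}$ is uniform in $\mathcal X_i$.

\emph{The bids.} Bidder $0$ bids truthfully, which is a best response. Bidder $i\ge1$ bids $c$ on each item of $Y_i$, bids $\alpha$ on each item of $X_i$, and bids $0$ elsewhere. She wins exactly $Y_i$, at price $\alpha$ per item, and has utility $2\eps r$. Strong NOB holds since $g(t)\ge\alpha t$. Every bidder bids exactly her marginal value on every item she loses, so iNUB holds. For $\alpha=1$, sNUB follows by \eqref{eq:alpha}.

\emph{Equilibrium.} Fix $i\ge1$, a valuation $v_i$ and a deviation. Let $s$ be the number of items of $Y_i$ that the deviation wins; this number is not random. Let $t$ be the number of items of $X_i$ on which it bids at least $c$. Let $Z$ be the number of items it wins in $Y_{i+1}$, and $L$ the number of discounted items it wins. Items of $Y_{i+1}$ cost $c$ and discounted items cost $\alpha+\eps<c$, so
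\[
\E[Z]\le\frac{t}{k+1},\qquad \E[L]\ge t\cdot\frac{k}{k+1}\cdot\frac{\eta}{r}.
\]
By the choice of $k$, we get $\E[Z]\le\eps\,\E[L]$.

No marginal value exceeds $c+1$. So discarding the undiscounted decoy items and the worthless items, along with their payments, cannot lower her utility. The discounted items lie in distinct blocks. Hence her utility is at most
\[
c\min\{r,s+Z+L\}+g(Z)+\alpha L-\alpha s-cZ-(\alpha+\eps)L .
\]
Since $L=0$ unless there is a sale, $\min\{r,s+Z+L\}\le s+Z+(r-s)\one\{\text{sale}\}$. Also $g(Z)\le Z$. Her expected utility is therefore at most
\[
(c-\alpha)s+c\eta(r-s)+\E[Z]-\eps\,\E[L]\ \le\ 2\eps r,
\]
and the deviation does not help.

\emph{Welfare.} Giving $Y_{i+1}$ to each bidder $i\ge1$ shows that
\[
\frac{\SW}{\OPT}\ \le\ \frac{Ncr+kr(c+1)}{N(cr+r-1+\alpha)} .
\]
Let $N\to\infty$, then $r\to\infty$, then $\eps\to0$. The bound tends to $\frac{\alpha}{1+\alpha}$.
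\end{proof}

\subsection{Sparse Markets}

We return to independent priors. Define the \emph{expected marginal value}
\[
\bar v_{ij}=\E\big[\,v_i(j\mid S_i\setminus\{j\})\ \big|\ v_i,b_i\big].
\]
It is known that a bidder who faces independent prices does best by bidding such expected marginal values; see \cite{GDBJ08,WSG17}. We combine this fact with Theorem~\ref{thm:main}. The terms local and global bidder follow \cite{KR96}.

\begin{definition}
A market is \emph{sparse} if there are fixed sets $M_i\subseteq[m]$ such that always $v_i(T)=v_i(T\cap M_i)$, and $|M_i\cap M_k|\le1$ for $i\ne k$. It is also \emph{noisy} if, for some $K>0$:
\begin{itemize}
\item each item $j$ has one designated \emph{local} bidder $i$, with $M_i=\{j\}$, whose value has support $[0,K]$;
\item every other (\emph{global}) bidder values each single item at most $K$, and has the zero valuation with positive probability.
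\end{itemize}
\end{definition}

Call a bid of a submodular bidder \emph{in range} if
\[
v_i(j\mid[m]\setminus\{j\})\ \le\ b_{ij}\ \le\ v_i(\{j\})\qquad\text{for all }j.
\]
The marginal value of $j$, given any set of other items, lies in this interval. So a bid outside it is weakly dominated by moving $b_{ij}$ to the nearer endpoint. Thus undominated bids are in range.

\begin{theorem}\label{thm:sparse}
In a noisy sparse market with independent submodular valuations, every MBNE whose bids are in range satisfies interim iNUB and NOB on average. Hence $\SW\ge\frac23\OPT$.
\end{theorem}

\begin{proof}
Since bids are in range, local bidders are truthful, a bidder with the zero valuation bids zero, and $b_{ij}=0$ for $j\notin M_i$.

Fix $i$ and condition on $(v_i,b_i)$. By sparsity, the sets $\{k\ne i:j\in M_k\}$, for $j\in M_i$, are disjoint. So the competing bids on different items of $M_i$ are mutually independent. It follows that
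\begin{equation}\label{eq:indep}
v_i(j\mid S_i\setminus\{j\})\ \text{ is independent of the competing bids on }j .
\end{equation}
This also holds for $j\notin M_i$, where the marginal value is zero.

We claim that $b_{ij}=\bar v_{ij}$ almost surely. This is clear if $i$ is local or $j\notin M_i$. Otherwise, by \eqref{eq:indep}, replacing $b_{ij}$ by $z$ gives an expected utility equal to a constant plus
\[
\E\big[(\bar v_{ij}-p_{ij})\,\one\{z\text{ wins }j\}\big].
\]
The choice $z=\bar v_{ij}$ maximizes the integrand in every realization. It is strictly better than $b_{ij}$ when $p_{ij}$ lies strictly between the two. Both numbers lie in $[0,K]$, and with positive probability all other global bidders bid zero. So if $b_{ij}\ne\bar v_{ij}$, the local bidder places $p_{ij}$ strictly between them with positive probability. As $b_i$ is almost surely a best response, the claim follows.

The claim and \eqref{eq:indep} give, still conditionally on $(v_i,b_i)$,
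\begin{align*}
\E[b_{ij}\one\{j\notin S_i\}]&=\E[v_i(j\mid S_i)],\\
\E[b_{ij}\one\{j\in S_i\}]&=\E[v_i(j\mid S_i\setminus\{j\})\,\one\{j\in S_i\}].
\end{align*}
The first identity gives interim iNUB. Submodularity gives $\sum_{j\in S}v_i(j\mid S\setminus\{j\})\le v_i(S)$, so summing the second over $i$ and $j$ gives $H\le\SW$. Now apply Corollary~\ref{cor:alpha}.
\end{proof}

\begin{proposition}\label{prop:sparsetight}
The constant in Theorem~\ref{thm:sparse} is tight, even for unit-demand valuations.
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and a small $\delta>0$. Take three items and three global bidders, indexed modulo $3$. With probability $1-\delta$, bidder $i$ is present and has unit-demand values $2$ for item $i$ and $3-\eps$ for item $i+1$. Otherwise her valuation is zero. Local values have distribution function $G(z)=1-\delta+\delta z/3$ on $[0,3]$.

Local bidders bid truthfully and absent bidders bid zero. A present bidder $i$ bids $y$ on item $i$ and $x$ on item $i+1$, where
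\[
y=2-2\delta G(x),\qquad x=3-\eps-2G(y).
\]
For small $\delta$ this linear system has a solution $(x,y)=(1-\eps,2)+O(\delta)$, which is in range. Her expected utility is $1+\eps+O(\delta)$.

It suffices to check deviations $(x',y')$ in range. Suppose $y'$ beats a bid of $x$ by bidder $i-1$, and $x'$ loses to a bid of $y$ by bidder $i+1$. Then her expected utility is a constant plus
\[
2G(y')+(3-\eps)\delta G(x')-2\delta G(x')G(y')-\frac{\delta (y')^2}{6}-\frac{\delta^2(x')^2}{6}.
\]
This quadratic is stationary at $(x,y)$. It is concave, since its Hessian has diagonal entries $-\delta^2/3$ and $-\delta/3$ and off-diagonal entries $-2\delta^3/9$. So such a deviation does not help.

Consider any other deviation. With probability $1-O(\delta)$, both other global bidders are present and all local values are zero. In that event she either wins item $i+1$ at price $y$, or wins nothing of value. Her expected utility is thus at most $1-\eps+O(\delta)$.

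So for small $\delta$ we have an equilibrium. As $\delta\to0$, we get $\SW\to6$ and $\OPT\to9-3\eps$.
\end{proof}

\subsection{Bidding at Least the Expected Marginal Value}

In a general market, losing one item carries information about the others. The condition $b_{ij}\ge\bar v_{ij}$ then differs from interim iNUB. Resampling still gives more than the $1/2$ that NOB alone guarantees.

\begin{theorem}\label{thm:mean}
For independent submodular valuations, every MBNE that satisfies NOB on average and $b_{ij}\ge\bar v_{ij}$ for all $i,j$ has $\SW\ge(2-\sqrt2)\,\OPT$.
\end{theorem}

\begin{proof}
Use the fresh replay and let $O$ be a function of $\vv$. For $j\in O_i$, let $O_i^{<j}=\{\ell\in O_i:\ell<j\}$ and
\[
a_{ij}=v_i(j\mid O_i^{<j}),\qquad d_{ij}=v_i(j\mid S_i'\cup O_i^{<j}),\qquad \pi_{ij}=\Pr[j\notin S_i'\mid\vv,\bb].
\]
By submodularity, $d_{ij}\le v_i(j\mid S_i'\setminus\{j\})$ and $d_{ij}\le a_{ij}\one\{j\notin S_i'\}$. Hence
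\[
\E[d_{ij}\mid\vv,\bb]\ \le\ \min\{\bar v_{ij},\,a_{ij}\pi_{ij}\}\ \le\ \sqrt{a_{ij}\cdot b_{ij}\pi_{ij}} .
\]
Let $\Delta=\OPT-\SW\ge0$. Below, sums range over all $i$ and $j\in O_i$. By \eqref{eq:law}, the Cauchy--Schwarz inequality and Theorem~\ref{thm:revenue},
\[
\Delta\ \le\ \E\Big[\sum d_{ij}\Big]\ \le\ \sqrt{\E\Big[\sum a_{ij}\Big]\cdot\E\Big[\sum b_{ij}\pi_{ij}\Big]}\ \le\ \sqrt{\OPT\cdot R}.
\]
Lemma~\ref{lem:utility} gives $U\ge\Delta$. We may assume $\OPT>0$ and set $x=\Delta/\OPT$. Then $\SW=U+R$ yields $1-x\ge x+x^2$, so $x\le\sqrt2-1$.
\end{proof}

\section{S2PA with Restricted Deviations}

We finally consider games in which a bidder cannot overbid even when she deviates. In Theorem~\ref{thm:main}, only Lemma~\ref{lem:utility} uses a deviation. For XOS valuations, \eqref{eq:buy} also follows from the deviation of \cite{CKS16}: bid on $T$ according to an additive valuation $a\le v_i$ with $a(T)=v_i(T)$, and bid $0$ elsewhere. This bid satisfies strong NOB and gives utility at least $\sum_{j\in T}(a_j-p_{ij})$. So Theorem~\ref{thm:main} for XOS valuations, and Theorem~\ref{thm:mean}, need only deviations that satisfy strong NOB. For monotone valuations such deviations are not enough.

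\begin{example}\label{ex:restricted}
Take two bidders and two blocks $Y_1,Y_2$ of two items each. Let $b_i$ be $1+\eps$ on each item of $Y_i$ and $1$ on the other two items. Let
\[
v_i(T)=\max\big\{b_i(T),\ (4+2\eps)\,\one\{Y_{3-i}\subseteq T\}\big\}.
\]
The profile $\bb$ satisfies strong NOB and sNUB. Any bid satisfying strong NOB is at most $b_i$ in every coordinate. It can therefore win only items of $Y_i$, and is not a profitable deviation. The welfare ratio is $(2+2\eps)/(4+2\eps)$, which tends to $1/2$.
\end{example}

Following \cite{FFGL13}, call a bid $q$ \emph{weakly no-overbidding} for $v_i$ if $\E[q(W)]\le\E[v_i(W)]$, where $W$ is the set that $q$ wins against the strategies of the others. In an \emph{equilibrium of the weakly no-overbidding game}, bidders use only such bids, and no such bid is a profitable deviation. For subadditive valuations we use the deviation of \cite{FFGL13}, which bids a sample of the prices. The added observation is that high revenue forces the prices to be concentrated, which makes this deviation cheaper.

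\begin{theorem}\label{thm:restricted}
For independent subadditive valuations, every equilibrium of the weakly no-overbidding game that satisfies aNUB has $\SW\ge\frac47\OPT$.
\end{theorem}

\begin{proof}
Let $\mu_j=\E[\max\{h_j,h_j'\}]$, where $h_j'$ is an independent copy of $h_j$. Fix $t\ge0$ and let $N$ count the bids on $j$ that exceed $t$. By independence,
\[
\Pr[N=0]\Pr[N\ge1]\ \le\ \sum_i\Pr[b_{ij}>t]\prod_{k\ne i}\Pr[b_{kj}\le t]\ =\ \Pr[N=1].
\]
So $\Pr[\max\{h_j,h_j'\}>t]\le\Pr[N\ge1]+\Pr[N=1]=2\Pr[N\ge1]-\Pr[N\ge2]$. Integrating over $t$ and summing over $j$ gives
\begin{equation}\label{eq:mu}
\mu([m])\ \le\ 2H-R.
\end{equation}

Fix $i$, $v_i$ and $T$. Let $p=p_i$, let $p'$ be an independent copy of $p$, and let $s$ be an independent fair sign. Define
\[
W_0=\{j\in T:\ p_j'>p_j,\ \text{ or }\ p_j'=p_j\text{ and }s=+1\}.
\]
The map $(p,p',s)\mapsto(p',p,-s)$ preserves the law and turns $W_0$ into $T\setminus W_0$. Hence $\E[v_i(W_0)]\ge v_i(T)/2$ by subadditivity, and
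\[
\E[p'(W_0)]=\frac12\sum_{j\in T}\E[\max\{p_j,p_j'\}]\le\frac{\mu(T)}2 .
\]
Consider the random bid $q_j=\max\{0,p_j'+s\eps\}$ on $T$, and $0$ elsewhere. In each realization, for all small enough $\eps>0$, the set $W$ that it wins contains $W_0$, and $q$ vanishes on $W\setminus W_0$. Letting $\eps\to0$ and using Fatou's lemma, we find that the supremum of $\E[v_i(W)-q(W)]$ over fixed bids $q$ is at least $\frac12(v_i(T)-\mu(T))$.

A bid for which this expectation is positive is weakly no-overbidding, and its expected utility is at least this expectation. Equilibrium utility is also nonnegative. Thus $u_i(v_i)\ge\frac12(v_i(T)-\mu(T))$ for every $T$. Taking $T=O_i$ as in Lemma~\ref{lem:utility} and using \eqref{eq:mu}, we get $2U\ge\OPT-2H+R$.

The equilibrium bids are weakly no-overbidding, so $H\le\SW$. Inequality \eqref{eq:rev} does not use equilibrium, so it holds with $\gamma=1$. Therefore
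\[
2\,\SW=2U+2R\ \ge\ \OPT-2H+3R\ \ge\ 4\,\OPT-5\,\SW. \qedhere
\]
\end{proof}

We do not claim that $4/7$ is tight.

\end{document}
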